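# When Averaging Becomes Identification: Average Partial-Label Losses in Overparameterized Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

*Partial-label learning* (PLL) has two families of methods: (a) the *average-based strategy* (ABS) gives all candidate labels the same weight; (b) the *identification-based strategy* (IBS) reweights them by the model's predictions. ABS with a symmetric loss is known to be robust when the true label dominates. That guarantee concerns the population risk, whereas large networks can memorize their training sets. We ask what ABS predicts on new instances after memorization.

We consider deep ReLU networks with sublinear width and more parameters than examples, drawn from the Gibbs distribution of the empirical risk. We determine the limiting law of their output for every continuous loss, temperature and generation process. There are two main findings: (a) with the mean absolute error, the label predicted in the interpolation limit is a draw from the *IBS* solution, although no candidate is ever reweighted; (b) with the usual strictly convex losses, bounded or not, the output is uniform on a fresh random candidate set. We deduce a sharp bound on the error after memorization. We also show that overparameterization alone can take the test accuracy from 1 to 0, even though the true label dominates and is almost always a candidate.

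## 1 Introduction

An annotator who cannot name the class of an instance can often narrow it down to a few candidates. PLL trains a classifier from such candidate sets, called partial labels (PLs). IBS alternates between fitting a model and using it to weight the candidates [3, 4]. ABS keeps the weights equal and leaves the choice to the inductive bias of the model [2, 6].

Lv et al. [1] revived ABS through the *average partial-label* (APL) losses. They also allowed *unreliable* PLs, which may omit the true label. For separable classes, they proved that a symmetric loss such as the mean absolute error (MAE) recovers the Bayes classifier under a domination condition. They proposed boundedness as the property that separates good losses from bad ones.

Their estimation error bound carries these results to trained models when the model class is too small to memorize the sample. Yet memorization is the reason ABS was doubted in the first place. We therefore ask: *what does an average loss predict on new instances once the network has memorized its candidate sets?*

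**An exact limit law.** We model prolonged noisy training by the Gibbs distribution. In an overparameterized network the output at a test instance remains random, and its law solves an explicit convex problem.

**Averaging becomes identification.** With MAE, high temperatures give the ABS prediction. As the temperature tends to zero, the prediction follows the IBS solution. On a training example, the network then selects each candidate with probability equal to its IBS weight.

**Contributions.**

- We find the limit law and classify its zero-temperature form by the minimizers of the loss (Theorems 1, 2 and 4). Boundedness does not decide which form occurs.
- For separable classes with unreliability rate $\gamma$ and ambiguity degree $\eta$, we show that the worst-case error of MAE after memorization is $\min\{1,\gamma/(1-\eta)\}$ (Theorem 5).
- We show that domination is neither sufficient nor necessary for small error after memorization (Theorem 7). It remains sufficient for ensembles trained with the unbounded cross-entropy loss (Theorem 8).

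**Paper organization.** Section 2 reviews related work. Sections 3 and 4 give the setting and the training model. Section 5 states the results, and Section 6 concludes. Proofs are in the appendices.

## 2 Related Work

**Provable PLL.** Cour et al. [6] and Liu and Dietterich [7] analyzed learning under a small ambiguity degree. Feng et al. [5] and Wen et al. [8] designed consistent losses for particular generation processes. As in [1], these guarantees rest on the population risk or on uniform convergence.

**Overfitting with ordinary labels.** Interpolating networks have been observed to reproduce label noise on test data [9, 10]. Manoj and Srebro [11] proved this for shortest programs. The closest result is that of Harel et al. [12], for random interpolating threshold networks with binary weights and width roughly between $n^{3/4}$ and $n$. For binary labels generated by a teacher, they found the exact limiting error under independent noise and an upper bound under arbitrary noise. Zhu and Srebro [13], following Grünwald and Langford [14], treated the whole regularization path for worst-case priors. Madhow and Wang [15] bounded the risk of random fitted networks in regression with corrupted labels.

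Our limit holds down to widths just above $\sqrt n$, at every temperature, without a teacher or independent noise. Unlike the bounds of [12], it is asymptotic. The main difference lies in the supervision. With ordinary labels, all the usual losses interpolate the same target. With PLs, the loss decides whether the network may *choose* a target, and we determine its choice.

**Borrowed ideas.** We use the mutual-information argument of [11, 12], the switching off of unused neurons from [12, 16], the storage of $W^2$ values in one weight matrix from [17], and Barron's chain rule [18]. Our variational problem is a Lagrangian form of the rate-distortion problem, whose centroid condition is classical [19, 20].

## 3 Preliminaries

### 3.1 Problem Setup

Let $\mathcal X=[0,1]^{d_0}$, and let $\mathcal S$ be the family of nonempty proper subsets of $[k]$. The instance, true label and PL $(x,y,s)$ have a fixed joint distribution. We assume only that the first coordinate of $x$ has a density. This covers the five generation processes of [1] and instance-dependent ones. The learner sees $n$ independent pairs $(x_t,s_t)$. The scenario is *deterministic* if $y$ is a function of $x$.

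Write $p_x(s)=p(s\mid x)$. Sums weighted by $p_x$ run over its support. Let $\Delta$ be the probability simplex with vertices $e_i$. For $v\in\Delta$ put $v(s)=\sum_{i\in s}v_i$, and let $u_s\in\Delta$ be uniform on $s$.

A loss is a continuous map $\ell:\Delta\times[k]\to[0,\infty]$ that is finite in the interior of $\Delta$. Its APL loss is
$$\tilde\ell(v,s)=\frac1{|s|}\sum_{i\in s}\ell(v,i).$$
We normalize MAE as $\ell(v,i)=1-v_i$. The reverse cross entropy (RCE) is a multiple of it.

### 3.2 The Two Strategies at the Population Level

The *ABS score* is $d(x)=\sum_s p_x(s)u_s$. The MAE risk of a predictor $g$ is $1-\mathbb E\langle d(x),g(x)\rangle$, so its minimizers predict $\arg\max_i d_i(x)$. In the deterministic scenario, the *domination* condition of [1] is $d_y(x)>d_j(x)$ for all $j\ne y$.

Given a prediction $q\in\Delta$, IBS assigns weight $q_j/q(s)$ to each $j\in s$ and refits $q$ by cross entropy [3, 4]. This is the EM algorithm for
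$$\Phi_x^\infty(q)=\sum_s p_x(s)\log q(s).$$
We call the maximizers of $\Phi_x^\infty$ the *IBS solutions*. From the uniform vector, the first iterate is $d(x)$.

## 4 Methodology

### 4.1 The Training Model

Let $g_\theta:\mathcal X\to\Delta$ be a fully connected network with $L$ hidden ReLU layers of width $W=W_n$ and a softmax output. Its prediction is $f_\theta=\arg\max g_\theta$, with a fixed rule for ties.

Under the prior $\pi$, all weights and biases are independent centered Gaussians. Their variances lie in $[1/(C_0W),C_0]$ for a constant $C_0$ and are equal within each weight matrix. This allows He scaling. For a fixed inverse temperature $\beta>0$, the trained network is drawn from
$$\rho(d\theta)=Z_n^{-1}\exp\Big(-\beta\sum_{t=1}^n\tilde\ell(g_\theta(x_t),s_t)\Big)\pi(d\theta).$$
This is the equilibrium law of Langevin dynamics on the APL loss with weight decay.

We compare two regimes, both at fixed depth.

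- **Overparameterized:** $W^2/n\to\infty$, $W\le n^{1-\epsilon}$ and $L>8+128/\epsilon$, for some $\epsilon>0$.
- **Underparameterized:** $W\to\infty$ and $W^2\log n=o(n)$.

The first regime is assumed unless stated otherwise. We have not optimized the depth.

Let $Q_{n,x}$ be the law of $g_\theta(x)$, and let $q^{n,x}\in\Delta$ be the law of $f_\theta(x)$. Both are taken over the sample and $\theta$. The *test error* is $\Pr(f_\theta(x)\ne y)$ for a fresh pair $(x,y)$.

### 4.2 A Variational Problem

For a probability measure $Q$ on $\Delta$, put
$$\kappa(v,s)=e^{-\beta\tilde\ell(v,s)},\qquad \kappa(Q,s)=\int\kappa(v,s)\,Q(dv),$$
$$F_x(Q)=-\sum_s p_x(s)\log\kappa(Q,s).$$
These measures form a compact space under the Wasserstein distance, and $F_x$ is continuous with values in $[0,\infty]$. Let $F_x^*$ be its minimum and $\mathcal Q_x^\beta$ its set of minimizers.

We say that a quantity *approaches* a set if its expected distance to the set, for $x\sim p(x)$, tends to zero as $n\to\infty$. The *interpolation limit* means that we take $\limsup_{n\to\infty}$ and then let $\beta\to\infty$. The name is justified because the expected training loss is within $(k\log 2)/\beta+o(1)$ of its pointwise minimum (Appendix A).

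## 5 Theoretical Results

### 5.1 The Limit Law

**Theorem 1.** *For every loss and every $\beta>0$:*

1. *The law $Q_{n,x}$ of the test output approaches $\mathcal Q_x^\beta$.*
2. *The law of $(x_1,s_1,g_\theta(x_1))$ is within $o(1)$ in total variation of*
$$p(dx,s)\,\frac{\kappa(v,s)}{\kappa(Q_{n,x},s)}\,Q_{n,x}(dv).$$
3. *Suppose that only the first $T$ examples are used, where $T$ is uniform on $\{0,\dots,n-1\}$. Then the conditional law of $g_\theta(x)$, given $T$ and these examples, also approaches $\mathcal Q_x^\beta$.*

On point masses, $F_x$ is $\beta$ times the conditional APL risk studied in [1]. Overparameterization enlarges the feasible set to all distributions over outputs.

### 5.2 From Averaging to Identification

**Theorem 2.** *Let the loss be MAE, and define*
$$c_s=\frac1{e^{\beta/|s|}-1},\qquad \Phi_x^\beta(q)=\sum_s p_x(s)\log\big(c_s+q(s)\big).$$

1. *Both $q^{n,x}$ and the mean of $Q_{n,x}$ approach the set of maximizers of $\Phi_x^\beta$.*
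2. *On a training example $(x,s)$, the probability of predicting $j$ is, up to an error that vanishes in mean,*
$$\frac{q_j\,(c_s+\mathbb I[j\in s])}{c_s+q(s)},\qquad q=q^{n,x}.$$

For small $\beta$, we have $\Phi_x^\beta(q)=\text{const}+\beta\langle d(x),q\rangle+O(\beta^2)$, which is the ABS objective. As $\beta\to\infty$, we have $c_s\to0$. Part 1 then gives the IBS objective, and part 2 gives the IBS weights.

In the deterministic scenario, the departure from the true label occurs at an explicit temperature. For $j\neq y$ define
$$\Lambda_j(\beta)=\sum_s p_x(s)\exp\Big(\beta\,\frac{\mathbb I[j\in s]-\mathbb I[y\in s]}{|s|}\Big),$$
and let $\beta_c(x)=\sup\{\beta\ge0:\max_{j\ne y}\Lambda_j(\beta)\le1\}$.

**Corollary 3.** *Consider MAE in the deterministic scenario under domination. Then $\beta_c(x)>0$, and $\beta_c(x)=\infty$ exactly when the PLs at $x$ always contain $y$. The test error tends to zero if $\beta<\beta_c(x)$ almost surely. Its lower limit is positive if $\beta>\beta_c(x)$ with positive probability.*

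We next treat all losses at once. Let $M_s=\arg\min_v\tilde\ell(v,s)$.

- A loss is of *vertex type* if $\{e_i:i\in s\}\subseteq M_s\subseteq\{v:v(s)=1\}$ for all $s$. MAE and RCE are examples.
- A loss is of *center type* if $M_s=\{u_s\}$ for all $s$. By strict convexity, examples are the mean square error (MSE), the generalized cross entropy (GCE) with exponent below one, the categorical cross entropy (CCE) and the focal loss.

**Theorem 4.** *In the interpolation limit, $Q_{n,x}$ approaches the set of maximizers of*
$$\Psi_x(Q)=\sum_s p_x(s)\log Q(M_s).$$
*In particular:*

1. *For a loss of vertex type, $q^{n,x}$ approaches the set of IBS solutions.*
2. *For a loss of center type, $Q_{n,x}$ approaches $\sum_s p_x(s)\delta_{u_s}$.*

Thus MSE and GCE, which are bounded, have the same limit as CCE. Consider the confidence margin $g_y-\max_{j\ne y}g_j$ of [1], for noise-free PLs in the deterministic scenario under domination. Its test mean tends to 1 for MAE and to $\Pr(|s|=1)$ for center-type losses. Under Uniform filtered sampling with ten classes, the latter is $1/511$. The true label ties with the other candidates in this limit, and the theorem does not say how near-ties are resolved.

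### 5.3 Robustness after Memorization

Let $R^*$ be the Bayes error.

**Theorem 5.** *Let the loss be of vertex type.*

1. *Suppose $\Pr(y\notin s\mid x,y)\le\gamma$ and $\Pr(j\in s\mid x,y,\,y\in s)\le\eta<1$ for all $j\ne y$. The test error in the interpolation limit is at most*
$$R^*+\frac{\gamma+R^*}{1-\eta}.$$
2. *For every $\gamma\in(0,1)$ and rational $\eta\in[0,1)$, some such process with $R^*=0$ has limiting error exactly $\min\{1,\gamma/(1-\eta)\}$.*
3. *Suppose $s$ is generated by Uniform filtered sampling or Uniform flipping from a possibly corrupted label $\bar y$, as in the Confusing process of [1]. The limiting error is*
$$1-\mathbb E\sum_i p(y=i\mid x)\,p(\bar y=i\mid x).$$

The factor $1/(1-\eta)$ is familiar from the population bound of [6]. In part 3 the added candidates cost nothing in the limit. When $\bar y=y$, the error is that of the nearest-neighbor rule trained on true labels [21].

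For comparison, small networks follow the population theory.

**Proposition 6.** *In the underparameterized regime, with MAE and any $\beta>0$, the probability that $f_\theta(x)\in\arg\max_i d_i(x)$ tends to one.*

**Theorem 7.** *Let $0<\gamma<1/2$ and $k=m^2+1$, where $m>1/\gamma$ is an integer. There are two Global sampling processes, that is, choices of $p(s\mid y)$, with unreliability rate $\gamma$ for which MAE behaves as follows in every deterministic scenario.*

1. *Domination holds. For every sufficiently large $\beta$, the test error tends to $0$ in the underparameterized regime and to $1$ in the overparameterized regime.*
2. *Domination fails. The test error tends to $1$ in the underparameterized regime, but is at most $2\gamma$ in the overparameterized interpolation limit.*

Neither case is possible with ordinary labels at noise rate $\gamma<1/2$, where the two limiting errors are $0$ and $\gamma$.

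In the first case the mean output on the true label tends to zero, so averaging many MAE networks does not help. Cross entropy behaves differently.

**Theorem 8.** *Let the loss be CCE or MSE, let $\beta>0$, and train as in Theorem 1(3). The ensemble output $\int g_\theta(x)\rho(d\theta)$ approaches $d(x)$. Hence, in the deterministic scenario under domination, its test error tends to zero.*

**Remarks.**

- For MAE, domination governs small networks and high temperatures. Unreliability and ambiguity control the error in the interpolation limit.
- Among losses whose minimizers put no mass outside $s$, only those of vertex type always drive the output to the true label under Uniform filtered sampling in the deterministic scenario. Indeed, $e_y\notin M_s$ for some $s\ni y$ gives $\Psi_x(\delta_{e_y})=-\infty$.
- Every loss of vertex type fails on the process of Theorem 7(1) in the interpolation limit, because that proof also covers $\Phi_x^\infty$.

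## 6 Conclusion

We determined what APL losses predict after memorization in a Gibbs model of deep networks. MAE performs identification implicitly and inherits both the guarantees and the failures of IBS. Center-type losses reproduce the distribution of candidate sets.

The results concern equilibrium at a large fixed depth and give no convergence rate. They make no claim about finite-time stochastic gradient descent or about widths of order $n$ and above.

## Appendix A. Proof of Theorem 1

Put $F^*=\mathbb EF_x^*$. We write $\kappa(G,s)$ for $\kappa(\operatorname{softmax}G,s)$ when $G$ is a vector of logits.

**Lemma 9.** $\mathbb E[-\log Z_n]\le nF^*+o(n)$.

*Proof.* Fix $\delta>0$. Constants may depend on anything except $n$, and $n$ is taken large.

**Step 1: a randomized predictor.** Let $\xi\sim N(0,1)$, and let a bar denote clipping to $[-B,B]$. We claim that there are $B$ and a ReLU network $G$ with one hidden layer such that
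$$\mathbb E_{x,s}\big[-\log\mathbb E_\xi\,\kappa(G(x,\bar\xi),s)\big]\le F^*+\delta.\tag{1}$$

Take a dense sequence $Q_1,Q_2,\dots$ of finitely supported measures on the interior of $\Delta$. Then $\min_{j\le J}F_x(Q_j)$ decreases boundedly to $F_x^*$. For large $J$, select the best $j\le J$ at each $x$ and use $\xi$ to sample from $Q_j$. This gives a measurable logit function $G_0(x,\xi)$ with finitely many values, for which the left side of (1) is at most $F^*+\delta/2$.

By Lusin's theorem, $G_0$ is a limit in probability of uniformly bounded continuous functions of $(x,\bar\xi)$, with $B\to\infty$. One-hidden-layer ReLU networks approximate continuous functions uniformly on compact sets [22]. Since $\kappa$ is continuous and bounded away from zero on bounded logits, (1) follows by bounded convergence.

**Step 2: reading $\xi$ from a weight matrix.** Let $u$ be the first coordinate of $x$. Put $m=\lfloor W/4\rfloor$, $\tau=m^{-3}$ and
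$$H(r)=\frac{[r]_+-[r-\tau]_+}{\tau}.$$
We build eight hidden layers. Each has $O(1)$ *control* units, and layers 1, 3, 5 and 6 also have at most $2m$ *bulk* units. Besides the units listed below, control units copy the nonnegative quantities $x,a,a',b,b'$ forward.

| Layer | Type | Units |
|---|---|---|
| 1 | bulk | $[u-j/m]_+$ and $[u-j/m-\tau]_+$, for $1\le j<m$ |
| 2 | control | $a=\sum_jH(u-j/m)$ and $a'=\sum_j(2j-1)H(u-j/m)$ |
| 3 | bulk | $[r_j]_+$ and $[r_j-\tau]_+$, where $r_j=u-a/m-j/m^2$, for $1\le j<m$ |
| 4 | control | $b=\sum_jH(r_j)$ and $b'=\sum_j(2j-1)H(r_j)$ |
| 5 | bulk | $o_i=[1-(a'-2ia+i^2)]_+$, for $0\le i<m$ |
| 6 | bulk | $h_j=[\sum_iA_{ji}o_i+n-2n(b'-2jb+j^2)]_+$, for $0\le j<m$ |
| 7 | control | $[z+B]_+$ and $[z-B]_+$, where $z=(\sum_jh_j-n)/\sigma$ |
| 8 | control | the hidden layer of $G(x,\bar z)$ |

Here $A$ is a block of the sixth weight matrix, $\sigma^2$ is its prior variance, and $\bar z=[z+B]_+-[z-B]_+-B$. Suppose $|A_{ji}|\le n$ for all $i,j$.

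Call $u$ *good* if the fractional part of $m^2u$ is at least $1/m$. For good $u$, every value of $H$ above is 0 or 1. Hence
$$a=\lfloor mu\rfloor,\qquad ma+b=\lfloor m^2u\rfloor,\qquad a'=a^2,\qquad b'=b^2.$$
It follows that $o_i=\mathbb I[i=a]$, that $h_j=(A_{ba}+n)\mathbb I[j=b]$, and that $z=A_{ba}/\sigma$. Thus the $m^2$ cells of length $m^{-2}$ read distinct entries of $A$.

For every input, good or not, the logits $G(x,\bar z)$ lie in a fixed compact set. Moreover $0\le a,b\le m$ and $a',b'\ge0$, so $o_i\le1+m^2$. All weights, biases and bulk activations in the table are therefore at most $n^4$ in absolute value.

**Step 3: embedding at small prior cost.** By homogeneity, we may multiply the activations in layer $l\le8$ by $n^{-8l}$, except that the $o_i$ are multiplied by $n^{-48}$, like the $h_j$. This leaves $A$ unchanged. All other parameters of these layers, and all bulk activations, become at most $n^{-4}$ in absolute value.

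Layers $9,\dots,L$ copy the control units of layer 8, each with gain $\Gamma=n^{64/(L-8)}$. This restores the original scale. The output layer is that of $G$.

Call the remaining hidden units *idle*, and give them bias $-1/n$. A weight is *free* if both its endpoints are bulk or idle units. All other parameters are *fixed*, and those not yet specified are zero. There are $O(W)$ fixed parameters, with squared Euclidean norm $O(\Gamma^2)$.

Let $E$ be the event that all free weights are at most $n$ in absolute value. On $E$, induction over layers shows that all idle units vanish, since their weighted input is at most $W\cdot n\cdot n^{-4}<1/n$. The only weights between two bulk units are the entries of $A$. So on $E$ the network computes $G(x,\bar z)$.

On $\{\|\theta\|_\infty\le2n\}$, the logits are $n^c$-Lipschitz in $\theta$ in the maximum norm, uniformly in $x$, for a constant $c$. Moving every fixed parameter by at most $n^{-c-1}$ thus changes each loss by $o(1)$, uniformly. By the variance bounds, this box of fixed parameters has prior probability at least
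$$\exp\big(-O(W\log n)-O(W\Gamma^2)\big)=e^{-o(n)}.$$
The last equality uses $W\le n^{1-\epsilon}$ and $128/(L-8)<\epsilon$.

**Step 4: integrating over the free weights.** Call an example *regular* if its $u$ is good and no other example lies in its cell. Let $N$ be the number of irregular examples.

We have $\mathbb EN=o(n)$. Indeed, the bad values of $u$ have Lebesgue measure $1/m$. Cells of probability above $K/m^2$ have total length at most $1/K$, so by absolute continuity their total probability vanishes as $K\to\infty$, uniformly in $m$. An example in any other cell shares it with probability at most $nK/m^2\to0$.

Let $c_1>0$ be a lower bound for $\kappa$ on the range of $G(x,\bar z)$. Regular examples read independent standard Gaussians $\xi_t$. Therefore, with the expectation taken over the free weights,
$$Z_n\ge e^{-o(n)}c_1^N\,\mathbb E\Big[\mathbb I_E\prod_{t\text{ regular}}\kappa(G(x_t,\bar\xi_t),s_t)\Big].$$
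The product lies in $[c_1^n,1]$, and
$$\pi(E^c)\le2LW^2e^{-n^2/(2C_0)}\le c_1^n/2.$$
So we may drop $\mathbb I_E$ at the cost of a factor $1/2$. The expectation then factorizes. Since $\kappa\le1$,
$$-\log Z_n\le o(n)+N\log(1/c_1)-\sum_{t=1}^n\log\mathbb E_\xi\,\kappa(G(x_t,\bar\xi),s_t).$$
Take expectations, apply (1), and let $\delta\to0$. ∎

*Proof of Theorem 1.* Let $\nu$ be the law of $(x_1,s_1,g_\theta(x_1))$. Let $\nu_0=p(dx,s)Q_{n,x}(dv)$, and let $\tilde\nu$ be the measure displayed in part 2. By the definition of $\rho$,
$$-\log Z_n=\mathrm{KL}(\rho\|\pi)+\beta\,\mathbb E_\rho\sum_t\tilde\ell(g_\theta(x_t),s_t).\tag{2}$$
Writing $I$ for mutual information, we have
$$\mathbb E\,\mathrm{KL}(\rho\|\pi)\ge I\big(\theta;(x_t,s_t)_{t\le n}\big)\ge n\,I\big(\theta;(x_1,s_1)\big)\ge n\,\mathrm{KL}(\nu\|\nu_0).$$
The second inequality uses independence and symmetry of the examples. The third is data processing under $(x,s,\theta)\mapsto(x,s,g_\theta(x))$. Lemma 9 now gives
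$$F^*+o(1)\ge\mathrm{KL}(\nu\|\nu_0)+\beta\,\mathbb E_\nu\tilde\ell=\mathrm{KL}(\nu\|\tilde\nu)+\mathbb EF_x(Q_{n,x}).\tag{3}$$
Thus both $\mathrm{KL}(\nu\|\tilde\nu)$ and $\mathbb E[F_x(Q_{n,x})-F_x^*]$ tend to zero. Pinsker's inequality gives part 2.

For $r>0$, compactness gives $\lambda_x(r)>0$ such that $F_x(Q)\ge F_x^*+\lambda_x(r)$ whenever $\operatorname{dist}(Q,\mathcal Q_x^\beta)\ge r$. Hence, for every $\lambda>0$,
$$\Pr\big(\operatorname{dist}(Q_{n,x},\mathcal Q_x^\beta)\ge r\big)\le\Pr(\lambda_x(r)<\lambda)+o(1)/\lambda.$$
Letting $n\to\infty$ and then $\lambda\to0$ proves part 1.

For part 3, keep the architecture fixed. Let $Z_t$ be the normalizer and $Q_x^{(t)}$ the conditional output law after $t$ examples. Then $Z_0=1$ and $Z_{t+1}/Z_t=\kappa(Q^{(t)}_{x_{t+1}},s_{t+1})$. Therefore
$$\mathbb EF_x(Q_x^{(T)})=\tfrac1n\,\mathbb E[-\log Z_n]\le F^*+o(1),$$
and the argument for part 1 applies. ∎

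Finally, mix one minimizer of each $\tilde\ell(\cdot,s)$ with equal weights. This gives $F^*\le\beta\,\mathbb E\min_v\tilde\ell(v,s)+k\log2$. With (3), it proves the training-loss bound of Section 4.2.

## Appendix B. Remaining Proofs

By compactness, a consequence of "$Q_{n,x}$ approaches a closed set" can be checked at fixed $x$, along sequences $Q_r$ converging to a member of that set. We use this in the proofs of Theorems 2, 4 and 8.

**Proof of Theorem 2.** By strict convexity of the exponential,
$$e^\beta\kappa(v,s)=e^{\beta v(s)/|s|}\le\frac{c_s+v(s)}{c_s},$$
with equality exactly when $v(s)\in\{0,1\}$. So $F_x(Q)\ge\text{const}-\Phi_x^\beta(q)$, where $q$ is the mean of $Q$. Measures on the vertices attain equality and can have any mean.

Hence the mean $q$ of any $Q\in\mathcal Q_x^\beta$ maximizes $\Phi_x^\beta$. Also, $Q$-almost every $v$ satisfies $v(s)\in\{0,1\}$ for all $s$ in the support of $p_x$.

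At such $v$, the function $\mathbb I[\arg\max v\in s]$ is continuous and equals $v(s)$. If $Q_r\to Q$, then $Q_r(\arg\max v\in s)\to q(s)$. The value of $\Phi_x^\beta$ depends only on these numbers, which proves part 1.

The same continuity gives
$$\int\big|\kappa(v,s)-\kappa(e_{\arg\max v},s)\big|\,Q_r(dv)\to0.$$
Now $\kappa\ge e^{-\beta}$, and $\kappa(e_j,s)$ is proportional to $c_s+\mathbb I[j\in s]$. Part 2 follows from Theorem 1(2). ∎

**Proof of Corollary 3.** The derivative of $\Phi_x^\beta$ at $e_y$ in the direction $e_j-e_y$ is $\Lambda_j(\beta)-1$. By concavity, $e_y$ is the unique maximizer if all these derivatives are negative. It is not a maximizer if one is positive.

We have $\Lambda_j(0)=1$ and $\Lambda_j'(0)=d_j(x)-d_y(x)<0$, and $\Lambda_j$ is strictly convex. Hence $\beta_c>0$, and all $\Lambda_j<1$ on $(0,\beta_c)$.

If $y\in s$ always, all exponents are nonpositive and $\beta_c=\infty$. Otherwise some possible set contains a label $j$ but not $y$, so $\Lambda_j\to\infty$. Theorem 2 gives the claims on the error. ∎

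**Proof of Theorem 4.** Put
$$\hat\kappa_\beta(v,s)=\exp\big(-\beta[\tilde\ell(v,s)-\min\nolimits_{v'}\tilde\ell(v',s)]\big).$$
Replacing $\kappa$ by $\hat\kappa_\beta$ does not change $\mathcal Q_x^\beta$, and $\hat\kappa_\beta(\cdot,s)$ decreases to the indicator of $M_s$.

Let $\beta_r\to\infty$ and $Q_r\in\mathcal Q_x^{\beta_r}$ with $Q_r\to Q$. For any $Q'$ and any $\beta\le\beta_r$,
$$\sum_sp_x(s)\log\hat\kappa_\beta(Q_r,s)\ge\sum_sp_x(s)\log\hat\kappa_{\beta_r}(Q_r,s)\ge\Psi_x(Q').$$
Let $r\to\infty$ and then $\beta\to\infty$. This gives $\Psi_x(Q)\ge\Psi_x(Q')$. So the largest distance from a member of $\mathcal Q_x^\beta$ to $\arg\max\Psi_x$ tends to zero. Theorem 1 and bounded convergence prove the first claim.

For a loss of vertex type, let $Q_r$ be any sequence converging to a maximizer $Q$ of $\Psi_x$. Let $q$ be a limit point of the corresponding laws of $\arg\max v$. The open set $\{v:v(s)>1-1/k\}$ contains $M_s$, and on it $\arg\max v\in s$. Thus $q(s)\ge Q(M_s)$. For every $q'\in\Delta$,
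$$\Phi_x^\infty(q)\ge\Psi_x(Q)\ge\Psi_x\Big(\sum_iq_i'\delta_{e_i}\Big)=\Phi_x^\infty(q').$$

For a loss of center type, the points $u_s$ are distinct. By Gibbs' inequality, $\sum_sp_x(s)\log Q(\{u_s\})$ is maximized exactly when $Q(\{u_s\})=p_x(s)$ for all $s$. ∎

**Proof of Theorem 5.** The test error is $1-\mathbb E\sum_ip(y=i\mid x)q_i^{n,x}$. By Theorem 4, it suffices to study an IBS solution $q$ at each $x$.

(1) Let $i$ be a Bayes label and $r=\Pr(y\ne i\mid x)$. Optimality of $q$ in the direction $e_i-q$ gives
$$\sum_sp_x(s)\frac{\mathbb I[i\in s]}{q(s)}\le1.$$
Given $x$, the event $V=\{y=i,\ i\in s\}$ has probability at least $1-r-\gamma$. We may assume this is positive, since otherwise the bound at $x$ is trivial. By the ambiguity assumption,
$$\mathbb E[q(s)\mid x,V]\le1-(1-\eta)(1-q_i).$$
Restricting the optimality inequality to $V$ and applying Jensen's inequality gives $\Pr(V\mid x)\le\mathbb E[q(s)\mid x,V]$. Hence $(1-\eta)(1-q_i)\le r+\gamma$. The error at $x$ is at most $r+(1-q_i)$. Average over $x$.

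(2) Write $\eta=h/(k-1)$ with an integer $h$. With probability $1-\gamma$, let $s$ consist of $y$ and a uniform $h$-subset of the other labels. Otherwise let $s$ be a uniform wrong singleton.

The singleton terms make the IBS solution unique, so it is symmetric in the wrong labels. With $w=1-q_y$, the objective is, up to a constant,
$$(1-\gamma)\log\big(1-(1-\eta)w\big)+\gamma\log w.$$
Its maximizer on $[0,1]$ is $\min\{1,\gamma/(1-\eta)\}$.

(3) Both uniform processes have the form $p(s\mid\bar y)=\phi(s)\mathbb I[\bar y\in s]$, with $\phi>0$ on singletons. Put $\bar p=p(\bar y=\cdot\mid x)$. For each $q\in\Delta$, the function $P_q(s)=\phi(s)q(s)$ is a probability distribution, and $p_x=P_{\bar p}$. As in the consistency argument of [5],
$$\Phi_x^\infty(\bar p)-\Phi_x^\infty(q)=\mathrm{KL}(P_{\bar p}\|P_q).$$
The singletons show that this vanishes only at $q=\bar p$. ∎

**Proof of Proposition 6.** As in Step 1 of Lemma 9, choose a fixed ReLU network whose MAE risk is within $\delta$ of $1-\mathbb E\max_id_i(x)$. Embed it by copying units and setting the other parameters to zero. A box of inverse-polynomial side around it changes the logits by $o(1)$ and has prior mass $e^{-O(W^2\log n)}=e^{-o(n)}$. By (2), the expected training loss is at most
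$$1-\mathbb E\max_id_i(x)+\delta+o(1).$$

Since $Z_n\ge e^{-\beta n}$, Gaussian tails give $\rho(\|\theta\|_\infty>n)=o(1)$. The remaining networks have a uniform $1/n$-cover of size $e^{O(W^2\log n)}=e^{o(n)}$. Hoeffding's inequality and a union bound show that their empirical risks converge uniformly to their population risks. Therefore
$$\mathbb E\big[\max_id_i(x)-\langle d(x),g_\theta(x)\rangle\big]\to0.$$
The predicted label has output at least $1/k$, and the claim follows. ∎

**Proof of Theorem 7.** For each $y$, arrange the other labels in an $m\times m$ array. Call the labels in the first column *decoys*.

(1) With probability $1-\gamma$, let $s$ contain $y$ and all decoys except a uniformly chosen one. With probability $\gamma$, let $s$ be a uniformly chosen row. All sets have size $m$. The inclusion probabilities of $y$, of a decoy, and of any other label are, respectively,
$$1-\gamma,\qquad(1-\gamma)(1-1/m)+\gamma/m,\qquad\gamma/m.$$
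Since $\gamma<1/2$, domination holds. Proposition 6 gives the underparameterized claim.

Let $q$ be uniform on the decoys, let $c$ be the common value of $c_s$, and put
$$\alpha_1=\frac{1-\gamma}{c+1-1/m},\qquad\alpha_2=\frac{\gamma}{c+1/m}.$$
The partial derivatives of $\Phi_x^\beta$ at $q$, for the three kinds of label, are
$$\alpha_1,\qquad(1-1/m)\alpha_1+\alpha_2/m,\qquad\alpha_2/m.$$
At $c=0$ we have $\alpha_2=\gamma m>1>\alpha_1$. So for all large $\beta$, including $\beta=\infty$, the decoys have strictly the largest derivative. By concavity, $q$ is a maximizer and every maximizer is supported on the decoys. Theorem 2 shows that the test error tends to one.

(2) With probability $1-\gamma$, let $s$ consist of $y$ and a uniformly chosen row. Otherwise let $s=\{j\}$ for a fixed decoy $j$. Then
$$d_y=\frac{1-\gamma}{m+1}<\gamma\le d_j,$$
so Proposition 6 gives limiting error one. Theorem 5(1) applies with $\eta=1/m$ and gives the bound $\gamma/(1-1/m)\le2\gamma$. ∎

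**Proof of Theorem 8.** By Theorem 1(3), it suffices to show that every $Q\in\mathcal Q_x^\beta$ has mean $d(x)$. Put
$$\omega_v(s)=p_x(s)\frac{\kappa(v,s)}{\kappa(Q,s)}.$$
Optimality against mixing $Q$ with $\delta_v$ gives $\sum_s\omega_v(s)\le1$ for every $v$. Since $\int\omega_v(s)Q(dv)=p_x(s)$, equality holds for $Q$-almost every $v$.

Fix such a $v$. For any $v'$, Jensen's inequality gives
$$1\ge\sum_s\omega_{v'}(s)\ge\exp\Big(-\beta\sum_{s:\,\omega_v(s)>0}\omega_v(s)\big[\tilde\ell(v',s)-\tilde\ell(v,s)\big]\Big).$$
Thus $v$ minimizes $\sum_s\omega_v(s)\tilde\ell(\cdot,s)$. For CCE and MSE, the unique minimizer is $\sum_s\omega_v(s)u_s$. Integrating $v=\sum_s\omega_v(s)u_s$ against $Q$ gives the mean $\sum_sp_x(s)u_s=d(x)$. ∎
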